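\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\def\R{\mathbb{R}}
\def\Lag{\mathcal{L}}
\def\Id{\mathrm{Id}}
\def\dd{\,\mathrm{d}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for the Regularized Newton Method\\ in Semi-Discrete Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and self-contained proof of a result of de Gournay, Kahn, Lebrat and Weiss: the regularized Newton method solves the semi-discrete optimal transport problem from any initial guess, with a locally quadratic rate. The difficult ingredient is a first order expansion of the masses of the Laguerre cells with a quadratic remainder. We obtain it without studying the facets of the cells. In polar coordinates, the upper half of the expansion is a one-dimensional computation. The lower half follows because the masses sum to one. A second one-dimensional argument yields local strong concavity. The proof works in every dimension, on every convex body, and for positive Lipschitz densities.
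\end{abstract}

\section{Introduction}

We consider the transport of a probability measure $\mu$ with density $\rho:\Omega\to\R_+$ onto an atomic measure $\nu=\sum_{i=1}^n w_i\delta_{x_i}$. This computation is the inner loop of the method designed in \cite{GKLW} for stippling, path planning and sampling. It is classical \cite{AHA} that $W_2^2(\mu,\nu)$ is the value of the finite dimensional problem
\begin{equation}\label{eq:dual}
\max_{\psi\in\R^n} g(\psi),\qquad g(\psi)=\int_\Omega u_\psi\dd\mu+\langle w,\psi\rangle,\qquad u_\psi(x)=\min_{1\le i\le n}\left(\|x-x_i\|^2-\psi_i\right).
\end{equation}
The main theoretical result of de Gournay, Kahn, Lebrat and Weiss \cite[Prop.~3]{GKLW} states that a regularized Newton method with Wolfe steps converges globally to the solution of \eqref{eq:dual}, and does so quadratically near the solution. It rests on two propositions on the regularity and the concavity of $g$ \cite[Props.~1 and~2]{GKLW}, which are largely imported from other papers.

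\subsection{Contributions}

We prove this result (Theorem~\ref{thm:main} below) from the definition of $g$, using only calculus and Fubini's theorem. The simplifications are the following.
\begin{itemize}
\item The regularity of $g$ comes from a one-sided estimate along rays and from the conservation of mass. There is no transversality condition, no estimate near the corners of the cells, and no study of how a facet moves.
\item Strong concavity and uniqueness come from the fact that a Lipschitz function cannot cross an interval too quickly. Neither the adjacency graph of the cells nor a Poincar\'e inequality is involved.
\item As a result, the convergence proof never uses a formula for the Hessian. The formula is a by-product, which we record in an appendix.
\end{itemize}

\subsection{Related works}

\subsubsection{Regularity of the dual function}

A quadratic rate requires more than the continuity of the Hessian. The reference result is due to Kitagawa, M\'erigot and Thibert \cite[Thm.~1.3]{KMT}: if $\rho\in C^{0,\alpha}$ with $0<\alpha\le1$, then $g$ is locally $C^{2,\alpha}$ on the set where all cells have positive mass. They show that the facets meet transversally, bound the $(d-2)$-dimensional measure of the corners, and apply the co-area formula several times \cite[Sections~3, 4 and Appendix~B]{KMT}. Their theorem covers more general costs than ours, and it was extended to unbounded supports in \cite{GGVW}. For the problem at hand, Section~\ref{sec:expansion} replaces these three steps.

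Shorter arguments are known for the weaker statement that $g$ is $C^2$, see \cite{GKL}, \cite[Section~4]{MT} and, for log-concave densities, \cite[Lemma~2.1]{Ruan}. That statement does not suffice for a quadratic rate, as Remark~\ref{rem:sharp} shows.

\subsubsection{Strong concavity}

Strong concavity is usually deduced from the expression of the Hessian as a graph Laplacian. One then proves that the graph is connected, or uses a Poincar\'e--Wirtinger inequality \cite{KMT,MMT,MT}. The version needed in \cite{GKLW} is quoted from \cite{MMT}. We use a cylinder of parallel segments joining two cells. The same cylinder serves in \cite[Lemma~2.1]{Ruan} to show that the graph is connected, whereas here it estimates $g$ directly.

\subsubsection{Tools from convexity and optimization}

Differentiating the measure of a convex body through its radial function is a known technique in convex geometry \cite{HLYZ,KL}, and the star shape of Laguerre cells is exploited numerically in \cite{DO}. One-sided information on the masses also appears in \cite[Section~3]{Ruan}, where Pr\'ekopa's theorem is applied to log-concave densities. Our passage from one side to both is a form of the classical fact that a semiconcave and semiconvex function is $C^{1,1}$ \cite{CS}. We are not aware of an earlier proof that combines these ideas to obtain the regularity of $g$.

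The remaining parts are standard, and we include them so that nothing is left to a citation. Proposition~\ref{prop:first} follows \cite{AHA,KMT}, with the Lipschitz bound of \cite{GKLW}. The algorithm and the principle of its analysis are Polyak's \cite{Polyak}. The line search is handled by the textbook arguments of Zoutendijk and of Dennis and Mor\'e, see \cite[Chapter~3]{NW}.

\subsection{Paper outline}

Section~\ref{sec:framework} presents the algorithm and the theorem. The concavity of $g$ is treated in Section~\ref{sec:concavity} and the expansion of the masses in Section~\ref{sec:expansion}. Section~\ref{sec:convergence} concludes the proof, and Appendix~\ref{sec:hessian} identifies the Hessian.

\section{The maximization framework}\label{sec:framework}

\subsection{Setting}

The following hypotheses are in force throughout the paper.

\begin{assumption}\label{ass}\
\begin{itemize}
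\item The set $\Omega\subset\R^d$ is compact and convex, with nonempty interior and diameter $D$.
\item The probability density $\rho$ is bounded.
\item The points $x_1,\dots,x_n\in\Omega$, $n\ge2$, satisfy $\delta=\min_{i\ne j}\|x_i-x_j\|>0$. The weights $w_i$ are positive and sum to one.
\end{itemize}
\end{assumption}

\begin{definition}[Cells and masses]
For $\psi\in\R^n$, the $i$-th Laguerre cell is the convex set
\begin{equation}\label{eq:cell}
\Lag_i(\psi)=\left\{x\in\Omega:\ \|x-x_i\|^2-\psi_i\le\|x-x_j\|^2-\psi_j\ \text{ for all } j\ne i\right\}.
\end{equation}
Its mass is $m_i(\psi)=\mu(\Lag_i(\psi))$, and we write $m=(m_1,\dots,m_n)$.
\end{definition}

Each inequality in \eqref{eq:cell} defines a half-space. The cells cover $\Omega$ and overlap only within hyperplanes, so that
\begin{equation}\label{eq:sum}
\sum_{i=1}^n m_i(\psi)=1\qquad\text{for all }\psi\in\R^n.
\end{equation}
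Adding a constant to all coordinates of $\psi$ changes neither $g$ nor $m$. We therefore work in the space $E$ of vectors with zero mean. Note that
\begin{equation}\label{eq:osc}
\max_i h_i-\min_i h_i\ge\|h\|/\sqrt n\qquad\text{for all }h\in E.
\end{equation}

\subsection{The algorithm and its guarantees}

Set $H(\psi)=-\nabla^2g(\psi)$ if $g$ is twice differentiable at $\psi$, and $H(\psi)=0$ otherwise. Starting from $\psi^0\in E$, the regularized Newton method computes
\begin{equation}\label{eq:newton}
G^k=\nabla g(\psi^k),\qquad v^k=\left(H(\psi^k)+\|G^k\|\,\Id\right)^{-1}G^k,\qquad\psi^{k+1}=\psi^k+t_kv^k,
\end{equation}
and stops if $G^k=0$. Given $0<c_1<c_2<1$, the step $t_k>0$ is required to satisfy the Wolfe conditions
\begin{align}
g(\psi^k+t_kv^k)&\ge g(\psi^k)+c_1t_k\langle G^k,v^k\rangle,\label{eq:W1}\\
\langle\nabla g(\psi^k+t_kv^k),v^k\rangle&\le c_2\langle G^k,v^k\rangle.\label{eq:W2}
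\end{align}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that $\inf_\Omega\rho>0$.
\begin{enumerate}
\item[(i)] The function $g$ has a unique maximizer $\psi^*$ in $E$. For every $\psi^0\in E$, the iteration \eqref{eq:newton} is well defined and Wolfe steps exist. For any choice of such steps, the iterates stop at $\psi^*$ or converge to $\psi^*$.
\item[(ii)] Suppose moreover that $\rho$ is Lipschitz on $\Omega$, that $c_1<1/2$, and that $t_k=1$ is chosen whenever it satisfies \eqref{eq:W1} and \eqref{eq:W2}. Then there is a constant $C$ such that, for all large $k$,
\[
t_k=1\qquad\text{and}\qquad\|\psi^{k+1}-\psi^*\|\le C\|\psi^k-\psi^*\|^2.
\]
\end{enumerate}
\end{theorem}

This is \cite[Prop.~3]{GKLW}, with the hypotheses of the two supporting propositions written out and weakened: there, $\Omega$ is a polyhedron and $\rho$ is positive and $C^1$. Two conventions have been made explicit. First, the iteration is printed in \cite{GKLW} with the signs of a minimization method, and \eqref{eq:newton} is that method applied to the convex function $-g$. Second, the rule in (ii) is the usual line search for Newton methods. Arbitrary Wolfe steps do not give a quadratic rate, see Remark~\ref{rem:sharp}.

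\section{Concavity of the dual function}\label{sec:concavity}

\subsection{First order properties}

For $\psi,h\in\R^n$, set $f=u_\psi-u_{\psi+h}$. On the cell $\Lag_i(\psi)$, the minimum defining $u_\psi$ is attained at the index $i$, so that $f\ge h_i$. Hence
\begin{equation}\label{eq:gap}
\Delta(\psi,h):=g(\psi)+\langle w-m(\psi),h\rangle-g(\psi+h)=\sum_{i=1}^n\int_{\Lag_i(\psi)}|f-h_i|\dd\mu\ \ge0.
\end{equation}
The definition of $\Delta$ also gives
\begin{equation}\label{eq:sym}
\Delta(\psi,h)+\Delta(\psi+h,-h)=\langle m(\psi+h)-m(\psi),h\rangle.
\end{equation}
The global properties of $g$ follow from these two identities.

\begin{proposition}\label{prop:first}
The function $g$ is concave and differentiable. Its gradient $\nabla g=w-m$ takes values in $E$ and is $L$-Lipschitz for some $L>0$. Moreover, $g(\psi)\to-\infty$ as $\|\psi\|\to\infty$ in $E$.
\end{proposition}

\begin{proof}
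By \eqref{eq:gap}, $g$ has a supergradient at every point, so it is concave. Replacing $\psi$ by $\psi+h$ translates each half-space in \eqref{eq:cell} by $|h_i-h_j|/(2\|x_i-x_j\|)\le\|h\|/\delta$. The cell thus changes only within $n-1$ slabs of at most this width, and
\[
|m_i(\psi+h)-m_i(\psi)|\le n\|\rho\|_\infty D^{d-1}\|h\|/\delta.
\]
So $m$ is $L$-Lipschitz for some $L$. Now \eqref{eq:gap} and \eqref{eq:sym} give $0\le\Delta(\psi,h)\le L\|h\|^2$, whence $\nabla g=w-m$. This vector lies in $E$ by \eqref{eq:sum}. Finally, $u_\psi\le D^2-\max_i\psi_i$ on $\Omega$, so that $g(\psi)\le D^2-(\min_iw_i)(\max_i\psi_i-\min_i\psi_i)$. We conclude with \eqref{eq:osc}.
\end{proof}

In particular, $g$ has a maximizer $\psi^*\in E$, and $m(\psi^*)=w$. Each cell $\Lag_i(\psi^*)$ is convex and has positive mass, so it has an interior point $z_i$. The inequalities \eqref{eq:cell} are strict at an interior point, and therefore survive small changes of $x$ and $\psi$. Hence there are $r>0$ and an open ball $U\subset\R^n$ centered at $\psi^*$ such that, for every $i$,
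\begin{equation}\label{eq:ball}
\overline B(z_i,r)\subset\Lag_i(\psi)\qquad\text{for all }\psi\in U.
\end{equation}
These balls are all that we need to know about the optimal diagram.

\subsection{Local strong concavity}

By \eqref{eq:gap}, $\Delta$ is the $L^1(\mu)$ distance between the Lipschitz function $f$ and a function taking at most $n$ values. This distance cannot be small unless $f$ is nearly constant.

\begin{proposition}\label{prop:strong}
Suppose that $\inf_\Omega\rho>0$. There is $\kappa>0$ such that $\Delta(\psi,h)\ge\kappa\|h\|^2$ whenever $h\in E$ and $\psi,\psi+h\in U$. Consequently, $\psi^*$ is the only maximizer of $g$ in $E$.
\end{proposition}

\begin{proof}
Let $h\ne0$, let $h_i$ and $h_j$ be its smallest and largest coordinates, and set $\varepsilon=(h_j-h_i)/(3n)$. The coordinates of $h$ cut $[h_i,h_j]$ into fewer than $n$ pieces. So there is an interval $J\subset[h_i,h_j]$ of length $\varepsilon$ at distance at least $\varepsilon$ from all of them. By \eqref{eq:gap},
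\[
\Delta(\psi,h)\ge\varepsilon\,\mu(\{f\in J\}).
\]
The function $f$ is $4D$-Lipschitz on $\Omega$. By \eqref{eq:ball}, it equals $h_i$ on $\overline B(z_i,r)$ and $h_j$ on $\overline B(z_j,r)$. Consider the segments $[z_i+y,z_j+y]\subset\Omega$, where $y\perp z_j-z_i$ and $\|y\|\le r$. On each of them $f$ takes every value in $J$, so the part where $f\in J$ has length at least $\varepsilon/(4D)$. Let $\omega$ be the volume of a $(d-1)$-dimensional ball of radius $r$, with $\omega=1$ if $d=1$. Fubini's theorem and \eqref{eq:osc} yield
\[
\Delta(\psi,h)\ge\frac{\omega\inf\rho}{4D}\,\varepsilon^2\ge\frac{\omega\inf\rho}{36Dn^3}\,\|h\|^2.
\]
Taking $\psi=\psi^*$ shows that $\psi^*$ is a strict local maximizer of $g$ in $E$. By concavity, there is no other maximizer in $E$.
\end{proof}

\section{Expanding the masses}\label{sec:expansion}

\subsection{One cell: an upper bound}

Seen from $z_i$, the distance to the boundary of the cell in a given direction is a minimum of affine functions of $\psi$. It therefore lies below its linearization, and the mass inherits this property up to a quadratic term.

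\begin{proposition}\label{prop:upper}
Suppose that $\rho$ is Lipschitz and that \eqref{eq:ball} holds for an index $i$ and an open ball $U$. There are a constant $C$ and vectors $p_i(\psi)\in\R^n$ such that, for all $\psi,\psi+h\in U$,
\begin{equation}\label{eq:upper}
m_i(\psi+h)-m_i(\psi)\le\langle p_i(\psi),h\rangle+C\|h\|^2.
\end{equation}
\end{proposition}

\begin{proof}
\emph{The radial function.} For a unit vector $\theta$, let $R_\theta(\psi)\le D$ be the largest $s$ such that $z_i+s\theta\in\Lag_i(\psi)$. At the point $x=z_i+s\theta$, the inequalities \eqref{eq:cell} read
\[
2s\langle\theta,x_j-x_i\rangle\le b_j(\psi),\qquad\text{where }\ b_j(\psi)=\|z_i-x_j\|^2-\|z_i-x_i\|^2+\psi_i-\psi_j.
\]
Thus $R_\theta$ is the minimum of the constant $S_\theta=\max\{s:z_i+s\theta\in\Omega\}$ and of the affine functions
\begin{equation}\label{eq:affine}
\psi\mapsto\frac{b_j(\psi)}{2\langle\theta,x_j-x_i\rangle},\qquad\text{for those $j$ with }\langle\theta,x_j-x_i\rangle>0.
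\end{equation}
Fix $\psi\in U$. Let $q_\theta$ be the gradient of a function attaining this minimum at $\psi$. We break ties by a fixed order, so that $q_\theta$ is measurable in $\theta$. By \eqref{eq:ball}, applied in the direction of $x_j-x_i$, we have $b_j(\psi)\ge2r\delta$. Hence either $q_\theta=0$, or the minimum is attained by some $j$ and
\[
\|q_\theta\|=\frac{\sqrt2}{2\langle\theta,x_j-x_i\rangle}=\frac{\sqrt2\,R_\theta(\psi)}{b_j(\psi)}\le K:=\frac D{r\delta}.
\]
Writing $R=R_\theta(\psi)$ and $R'=R_\theta(\psi+h)$, we obtain
\begin{equation}\label{eq:radial}
R'-R\le\langle q_\theta,h\rangle\qquad\text{and}\qquad|R'-R|\le K\|h\|.
\end{equation}
The second inequality follows from the first by exchanging the roles of $\psi$ and $\psi+h$.

\emph{Integration along rays.} The functions $\rho_\theta(s)=\rho(z_i+s\theta)s^{d-1}$ are nonnegative and $\Lambda$-Lipschitz on $[0,S_\theta]$, with $\Lambda$ independent of $\theta$. By \eqref{eq:radial},
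\[
\int_R^{R'}\rho_\theta(s)\dd s\le\rho_\theta(R)(R'-R)+\frac\Lambda2(R'-R)^2\le\rho_\theta(R)\langle q_\theta,h\rangle+\frac{\Lambda K^2}2\|h\|^2.
\]
In polar coordinates, the integral of the left-hand side over the unit sphere is $m_i(\psi+h)-m_i(\psi)$. This proves \eqref{eq:upper} with
\begin{equation}\label{eq:p}
p_i(\psi)=\int_{\mathbb S^{d-1}}\rho_\theta(R_\theta(\psi))\,q_\theta\dd\theta
\end{equation}
and $C=|\mathbb S^{d-1}|\Lambda K^2/2$.
\end{proof}

\subsection{All cells: the lower bound}

What one cell loses, the others gain. The upper bounds for the other cells thus give a lower bound for each cell.

\begin{proposition}\label{prop:expansion}
Suppose that $\rho$ is Lipschitz and that \eqref{eq:ball} holds for every $i$. Then $g$ is twice differentiable on $U$, and there is a constant $C'$ such that, for all $\psi,\psi+h\in U$,
\begin{equation}\label{eq:expansion}
\|\nabla g(\psi+h)-\nabla g(\psi)+H(\psi)h\|\le C'\|h\|^2.
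\end{equation}
\end{proposition}

\begin{proof}
Fix $\psi\in U$ and set $\eta_i(h)=m_i(\psi+h)-m_i(\psi)-\langle p_i(\psi),h\rangle$. By Proposition~\ref{prop:upper}, $\eta_i(h)\le C\|h\|^2$ for every $i$, with $C$ independent of $\psi$. By \eqref{eq:sum}, the sum $\sum_i\eta_i(h)$ is a linear function of $h$. Since it is at most $nC\|h\|^2$ in a neighborhood of $0$, it vanishes identically. Therefore
\[
-(n-1)C\|h\|^2\le-\sum_{j\ne i}\eta_j(h)=\eta_i(h)\le C\|h\|^2.
\]
So $m$ is differentiable at $\psi$, with a uniformly quadratic remainder. As $\nabla g=w-m$, this is the claim.
\end{proof}

\section{Convergence of the algorithm}\label{sec:convergence}

We now prove Theorem~\ref{thm:main}. We write $\psi,G,v,H$ for $\psi^k,G^k,v^k,H(\psi^k)$, and set $\gamma=\|G\|=\|w-m(\psi)\|\le2$. If $\gamma=0$, then $\psi=\psi^*$ by concavity and Proposition~\ref{prop:strong}. We may thus assume that $\gamma>0$ at each iteration.

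\subsection{Global convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main} (i)]
The existence and uniqueness of $\psi^*$ were shown in Section~\ref{sec:concavity}.

\emph{The iteration is well defined.} By Proposition~\ref{prop:first}, the symmetric matrix $H$ satisfies $0\preceq H\preceq L\,\Id$ and has its range in $E$. Hence $v$ exists, belongs to $E$, and satisfies
\begin{equation}\label{eq:direction}
\langle G,v\rangle\ge\gamma\|v\|^2>0\qquad\text{and}\qquad\gamma\le(L+2)\|v\|.
\end{equation}
Condition \eqref{eq:W1} holds strictly for small steps. Since $g$ is bounded above, there is a first $\bar t>0$ for which it is an equality. The mean value theorem gives $t\in(0,\bar t)$ with $\langle\nabla g(\psi+tv),v\rangle=c_1\langle G,v\rangle$, and this $t$ is a Wolfe step.

\emph{The iterates converge.} For any Wolfe step, \eqref{eq:W2} gives $(1-c_2)\langle G,v\rangle\le Lt_k\|v\|^2$. With \eqref{eq:W1} and \eqref{eq:direction}, we get
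\[
g(\psi^{k+1})-g(\psi^k)\ge\frac{c_1(1-c_2)}L\,\frac{\langle G,v\rangle^2}{\|v\|^2}\ge\frac{c_1(1-c_2)}{L(L+2)^2}\,\|G^k\|^4.
\]
As $g$ is bounded above, $G^k\to0$. The iterates stay in the compact set $\{\psi\in E:g(\psi)\ge g(\psi^0)\}$. Each of their cluster points is a critical point of $g$ in $E$, hence equals $\psi^*$.
\end{proof}

\subsection{Quadratic rate}

\begin{proof}[Proof of Theorem~\ref{thm:main} (ii)]
By (i), $e=\psi-\psi^*$ tends to $0$, and $\psi\in U$ for large $k$. The constants in the $O(\cdot)$ below do not depend on $k$. Proposition~\ref{prop:strong} and \eqref{eq:sym}, with $h\to0$, show that $H\succeq\kappa\,\Id$ on $E$.

\emph{The unit step squares the error.} Taking $h=-e$ in \eqref{eq:expansion} gives $G+He=O(\|e\|^2)$. Since $\gamma\le L\|e\|$,
\[
(H+\gamma\,\Id)(e+v)=He+G+\gamma e=O(\|e\|^2).
\]
Hence $\|\psi+v-\psi^*\|=\|e+v\|=O(\|e\|^2)$. In particular $v\to0$, and $\psi+v\in U$ for large $k$.

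\emph{The unit step is accepted.} By \eqref{eq:direction}, $Hv=G-\gamma v=G+O(\|v\|^2)$. So \eqref{eq:expansion} gives $\nabla g(\psi+tv)=(1-t)G+O(\|v\|^2)$, uniformly for $t\in[0,1]$. Since $\langle G,v\rangle\ge\kappa\|v\|^2$,
\[
\langle\nabla g(\psi+tv),v\rangle=\big(1-t+O(\|v\|)\big)\langle G,v\rangle.
\]
At $t=1$, this yields \eqref{eq:W2} for large $k$. Integrating over $[0,1]$ gives $g(\psi+v)-g(\psi)=\big(\frac12+O(\|v\|)\big)\langle G,v\rangle$, which yields \eqref{eq:W1} for large $k$ because $c_1<1/2$.
\end{proof}

\begin{remark}[Role of the hypotheses]\label{rem:sharp}
Take $\Omega=[-\frac12,\frac12]^2$, $x_1=(-\frac12,0)$, $x_2=(\frac12,0)$ and $w=(\frac12,\frac12)$. Let $\rho$ be a continuous even function of the first coordinate $\xi$, and set $M(s)=\int_0^s\rho(\xi)\dd\xi$. For $\psi=(s,-s)$ with $|s|<\frac12$, the two cells meet along the line $\xi=s$, and \eqref{eq:newton} becomes
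\[
s_{k+1}=s_k-t_k\frac{M(s_k)}{\rho(s_k)+\sqrt2\,|M(s_k)|}.
\]
\begin{itemize}
\item If $\rho=1$, then $g(\psi)=g(0)-s^2$, and the step leading to $s_{k+1}=c_2s_k$ satisfies both Wolfe conditions. These conditions alone thus allow a linear rate.
\item If $\rho$ is proportional to $1+|\xi|^{1/2}$, then $g$ is $C^2$ near $\psi^*=0$, but unit steps give $|s_{k+1}|\sim\frac13|s_k|^{3/2}$. Continuity of $\rho$ is thus not enough in (ii).
\item If $\rho$ vanishes near $\xi=0$, the maximizer in $E$ is not unique.
\end{itemize}
\end{remark}

\appendix
\section{Expression of the Hessian}\label{sec:hessian}

The entries of $H$ played no role above, but an implementation needs them. They can be read from \eqref{eq:p}. Let $\sigma$ be the $(d-1)$-dimensional Hausdorff measure.

\begin{proposition}\label{prop:hessian}
The function $g$ is twice differentiable almost everywhere. If $\rho$ is Lipschitz, then at every point $\psi$ where the Hessian exists, its rows sum to zero and
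\[
\frac{\partial^2g}{\partial\psi_i\partial\psi_j}(\psi)=a_{ij}:=\int_{\Lag_i(\psi)\cap\Lag_j(\psi)}\frac{\rho\dd\sigma}{2\|x_i-x_j\|}\qquad\text{for }i\ne j.
\]
\end{proposition}

\begin{proof}
The first claim is Rademacher's theorem (a Lipschitz map is differentiable almost everywhere) applied to $\nabla g$. The rows sum to zero because $m$ is unchanged when a constant is added to $\psi$. It remains to show that $\partial_jm_i=-a_{ij}$.

\emph{Cells with nonempty interior.} If $\Lag_i(\psi)$ has an interior point $z_i$, then \eqref{eq:ball} holds for this $i$ on a ball around $\psi$. As $m_i$ is differentiable at $\psi$, the bound \eqref{eq:upper} forces $\nabla m_i(\psi)=p_i(\psi)$, whatever order was used to break ties. Put $j$ first in this order. By \eqref{eq:affine}, the $j$-th coordinate of $q_\theta$ is then $-1/(2\langle\theta,x_j-x_i\rangle)$ if $z_i+R_\theta(\psi)\theta\in\Lag_j(\psi)$, and $0$ otherwise. The directions of the first kind parameterize the flat set $\Lag_i(\psi)\cap\Lag_j(\psi)$ by central projection, with
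\[
\mathrm d\sigma=R_\theta(\psi)^{d-1}\frac{\|x_j-x_i\|}{\langle\theta,x_j-x_i\rangle}\dd\theta.
\]
So the $j$-th coordinate of \eqref{eq:p} is $-a_{ij}$.

\emph{Cells with empty interior.} In this case the nonnegative function $m_i$ vanishes at $\psi$, so $\nabla m_i(\psi)=0$. For each cell $\Lag_l(\psi)$ with nonempty interior, the first case and the symmetry of the Hessian give $a_{li}=-\partial_im_l=-\partial_lm_i=0$. The union of these cells is closed and has full Lebesgue measure in $\Omega$, so it equals $\Omega$. Therefore $\int_{\Lag_i(\psi)}\rho\dd\sigma=0$, and $a_{ij}=0$ for all $j\ne i$.
\end{proof}

The factor $2$ in $a_{ij}$ corresponds to the cost $\|x-x_i\|^2$ and agrees with \cite[Thm.~1.3]{KMT}; it is absent from the formula printed in \cite{GKLW}. With this normalization, Propositions~\ref{prop:first} and~\ref{prop:hessian} recover \cite[Prop.~1]{GKLW}. Propositions~\ref{prop:strong} and~\ref{prop:expansion} recover the uniqueness, local strong concavity and local twice differentiability in \cite[Prop.~2]{GKLW}, the last for Lipschitz $\rho$.

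\begin{thebibliography}{99}

\bibitem{AHA} F.~Aurenhammer, F.~Hoffmann and B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 20:61--76, 1998.

\bibitem{CS} P.~Cannarsa and C.~Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

\bibitem{GKL} F.~de Gournay, J.~Kahn and L.~Lebrat. Differentiation and regularity of semi-discrete optimal transport with respect to the parameters of the discrete measure. arXiv:1803.00827, 2018.

\bibitem{GKLW} F.~de Gournay, J.~Kahn, L.~Lebrat and P.~Weiss. Optimal transport approximation of 2-dimensional measures. arXiv:1804.08356, 2018.

\bibitem{DO} L.~Dieci and D.~Omarov. Solving semi-discrete optimal transport problems: star shapedeness and Newton's method. arXiv:2310.07489, 2023.

\bibitem{GGVW} F.~Genans, A.~Godichon-Baggioni, F.-X.~Vialard and O.~Wintenberger. Stochastic optimization in semi-discrete optimal transport: convergence analysis and minimax rate. arXiv:2510.25287, 2025.

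\bibitem{HLYZ} Y.~Huang, E.~Lutwak, D.~Yang and G.~Zhang. Geometric measures in the dual Brunn--Minkowski theory and their associated Minkowski problems. \emph{Acta Math.}, 216:325--388, 2016.

\bibitem{KMT} J.~Kitagawa, Q.~M\'erigot and B.~Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. \emph{J. Eur. Math. Soc.}, 21:2603--2651, 2019. Numbering as in arXiv:1603.05579.

\bibitem{KL} L.~Kryvonos and D.~Langharst. Weighted Minkowski's existence theorem and projection bodies. arXiv:2111.10923, 2021.

\bibitem{MMT} Q.~M\'erigot, J.~Meyron and B.~Thibert. An algorithm for optimal transport between a simplex soup and a point cloud. \emph{SIAM J. Imaging Sci.}, 11:1363--1389, 2018.

\bibitem{MT} Q.~M\'erigot and B.~Thibert. Optimal transport: discretization and algorithms. arXiv:2003.00855, 2020.

\bibitem{NW} J.~Nocedal and S.~J.~Wright. \emph{Numerical Optimization}. Springer, second edition, 2006.

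\bibitem{Polyak} R.~A.~Polyak. Regularized Newton method for unconstrained convex optimization. \emph{Math. Program.}, 120:125--145, 2009.

\bibitem{Ruan} Y.~Ruan. Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272, 2026.

\end{thebibliography}

\end{document}
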